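\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\hat{\mathcal{D}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Perceptron Proof For Agnostic Conditional Classification With Halfspaces}
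\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit agnostic conditional classification with homogeneous halfspace selectors under Gaussian features. Huang and Juba proved that, if some classifier-selector pair has error at most $\epsilon$, then projected SGD finds a pair with error $\tilde O(\sqrt{\epsilon})$. We give a short, self-contained proof of their theorem, for the same algorithm and with the same error bound. The proof treats the algorithm as a Perceptron and rests on a pointwise inequality in one Gaussian coordinate. It needs no smoothness estimate, no convergence to a stationary point, and no analysis of the wedge between two halfspaces. It also shows that $\tilde O(d/\epsilon^4)$ examples suffice, in place of $\tilde O(d/\epsilon^6)$.
\end{abstract}

\section{Introduction}
A simple classifier may be poor on a population as a whole and yet accurate on a large part of it. Conditional classification asks for the classifier together with a \textbf{selector} that describes this part. In this paper, the classifier comes from a finite class, the selector is a homogeneous halfspace, and the labels are arbitrary.

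\subsection{Background And Motivation}
Letting a classifier reject some inputs is an old idea \cite{chow}, and El-Yaniv and Wiener \cite{elyaniv} studied the resulting trade-off between risk and coverage. Huang and Juba \cite{hj} gave the first polynomial-time approximation guarantee for the following agnostic version.

\begin{problem}[Conditional Classification With Homogeneous Halfspaces]\label{prob:main}
We are given a finite class $\cC$ of binary classifiers and examples from a distribution $\D$ on $\R^d\times\{0,1\}$ whose $\bx$-marginal is standard normal. It is promised that $\Pr\{\ip{\bx}{\bv}\ge0,\ c(\bx)\ne y\}\le\epsilon$ for some $c\in\cC$ and some unit vector $\bv$. The task is to find a pair for which this probability is small.
\end{problem}

Every such selector has mass $1/2$, so the conditional error is exactly twice the probability above. The main theorem of \cite[Theorem 3.1]{hj} states that projected stochastic gradient descent (SGD), followed by a validation step, achieves error $\tilde O(\sqrt\epsilon)$. Our goal is an elementary proof of that theorem.

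\subsection{Challenges Of Analyzing Projected SGD}
The promise in Problem \ref{prob:main} is ``one-sided'': it says nothing about the labels outside the selected halfspace. The original proof handles this in three parts.

First, it shows that SGD reaches an approximate stationary point of a ReLU surrogate loss. This uses a smoothness estimate, obtained from a three-dimensional spherical integral, then a descent argument and a bounded-differences inequality. Second, it shows that such a point $\bw$ has small error if its angle with $\bv$ is acute. For this, the halfspace of $\bw$ is cut into two wedges, which are treated with a rearrangement lemma and a Gaussian tail lower bound. Third, it keeps the angle acute by an induction, using a correlation improvement lemma and a concentration bound proved by truncation.

\subsection{Our Contribution}
We prove the theorem by following the single number $\ip{\bw}{\bv}$. The key is to test the projected gradient against \textbf{the fixed vector} $\bv$, whereas \cite{hj} tests it against the unit tangent direction from $\bw$ towards $\bv$. A selected example $\bx$ on which the classifier errs moves $\ip{\bw}{\bv}$, before normalization, in proportion to
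\[
-\ip{\bx}{\bv}+\ip{\bx}{\bw}\ip{\bw}{\bv}.
\]
The first term is the usual Perceptron gain. The second comes from the projection. It is nonnegative when $\ip{\bw}{\bv}\ge0$, because selected examples have $\ip{\bx}{\bw}\ge0$. Once it is discarded, only the one-dimensional Gaussian $\ip{\bx}{\bv}$ remains, and the second part above shrinks to one pointwise inequality.

The resulting gain does not depend on the angle: each iterate with large error raises $\ip{\bw}{\bv}$ by a fixed amount. Since $\ip{\bw}{\bv}\le1$, some iterate has small error. This removes the first part entirely and takes care of the third. Apart from elementary Gaussian integrals, the only result we quote is Hoeffding's inequality.

\textbf{Organization.} Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} recalls the algorithm and states the theorem and the steps of its proof. Section \ref{sec:limits} discusses limitations. The complete proofs are in Appendices \ref{app:step} and \ref{app:opt}.

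\subsection{Related Works}
\textbf{Conditional Learning.} The algorithm, the theorem, and the insight that a bad selector has a negative gradient pointing towards $\bv$ are due to Huang and Juba \cite{hj}. Our validation step is also theirs. The closest later work is their paper on personalized prediction \cite{hj2}. Inspired by Diakonikolas et al.\ \cite{dktz}, it already replaces stationarity by progress in the distance to $\bv$, which on the sphere is equivalent to progress in $\ip{\bw}{\bv}$. That analysis keeps a version of the gradient projection bound of \cite{hj}. It treats a modified algorithm under more general marginals and obtains error $O(\epsilon^{1/4})$, so it does not give the theorem considered here.

\textbf{Perceptron Analyses.} Tracking the correlation with a comparator is the classical argument of Block \cite{block} and Novikoff \cite{novikoff}. Charging non-separable examples to the comparator's margin violations goes back to Freund and Schapire \cite{fs} and Gentile and Warmuth \cite{gw}. Frei, Cao, and Gu \cite{fcg1,fcg2} obtained error $\tilde O(\sqrt{\mathrm{opt}})$ for ordinary, two-sided classification by splitting these violations into a thin band and the comparator's mistakes. In \cite{fcg2} they combine the split with a correlation argument. Proposition \ref{prop:drift} uses their split. What we add is the observation that this method needs only the one-sided promise and survives the projection in the algorithm of \cite{hj}.

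\section{Preliminaries}\label{sec:prelim}
For a unit vector $\bw\in\R^d$, let $h(\bw)=\{\bx:\ip{\bx}{\bw}\ge0\}$ and $\bx_{\bw^\perp}=\bx-\ip{\bx}{\bw}\bw$. For a distribution $\D$ on $\R^d\times\{0,1\}$, define the \textbf{one-sided error} and the \textbf{projected gradient} by
\[
\err_\D(\bw)=\Pr_{\D}\{\bx\in h(\bw),\ y=1\},\qquad
g_\bw(\bx,y)=y\cdot\bx_{\bw^\perp}\cdot\ind{\bx\in h(\bw)}.
\]
For a classifier $c$, let $\D^{(c)}$ be the law of $(\bx,\ind{c(\bx)\ne y})$. Thus $\err_{\D^{(c)}}(\bw)$ is the error of the pair $(c,\bw)$ in Problem \ref{prob:main}. Averages over a sample $\hD$ are written $\E_{\hD}$ and $\Pr_{\hD}$. The notation $\tilde O$ hides factors polylogarithmic in $d,|\cC|,1/\epsilon,1/\delta$.

\textbf{Throughout}, $\epsilon\in(0,1/e]$, $\delta\in(0,1)$, and
\[
\eta=\bigl(\epsilon\sqrt{\ln(1/\epsilon)}\bigr)^{1/2},\qquad\text{so that }\epsilon\le\eta^2 .
\]

\begin{fact}[Gaussian Integrals]\label{fact:gauss}
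A standard normal variable $z$ has density at most $1/\sqrt{2\pi}<2/5$. Moreover, $\E[z\ind{z>b}]=e^{-b^2/2}/\sqrt{2\pi}$ and $\E[e^{tz}]=e^{t^2/2}$ for all $b,t\in\R$, and $\E[e^{tz^2}]=(1-2t)^{-1/2}$ for $t<1/2$.
\end{fact}

\begin{fact}[Hoeffding Bound \cite{hoeffding}]\label{fact:hoeffding}
Let $\hat p$ be the average of $m$ independent Bernoulli variables of mean $p$. For $t>0$, each of the events $\hat p>p+t$ and $\hat p<p-t$ has probability at most $e^{-2mt^2}$.
\end{fact}

\section{Conditional Classification By A Perceptron Argument}\label{sec:main}

\subsection{Algorithm Overview}
Algorithms \ref{alg:ccfc} and \ref{alg:psgd} are those of \cite{hj}, with the number of steps $T$, the batch size $N$, and the validation size $m$ left as parameters. The values chosen in \cite{hj}, rounded up to integers, are
\begin{equation}\label{eq:original}
T=\frac{4d+\ln(8|\cC|/\delta)}{\epsilon^4},\qquad
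N=\frac{1600\ln^2(16T|\cC|/\delta)}{\epsilon^2},\qquad
m=\frac{\ln(4|\cC|T/\delta)}{2\epsilon}.
\end{equation}
As in \cite{hj}, the $TN$ training examples are reused across the calls to \textsc{Psgd}. The validation sample is independent of them.

\begin{algorithm}[ht]
\caption{Conditional Classification For Finite $\cC$ \cite{hj}}\label{alg:ccfc}
\DontPrintSemicolon
Draw a sample $\hD$ of $m$ examples from $\D$, and fix a unit vector $\bw^{(0)}$\;
\For{$c\in\cC$}{
$\cW^{(c)}\leftarrow\textsc{Psgd}(\D^{(c)},T,N,\bw^{(0)})\cup\textsc{Psgd}(\D^{(c)},T,N,-\bw^{(0)})$\;
$\bw^{(c)}\leftarrow$ a minimizer of $\Pr_{\hD}\{\bx\in h(\bw),\ c(\bx)\ne y\}$ over $\bw\in\cW^{(c)}$\;
}
\Return the pair $(c,\bw^{(c)})$ with the least error on $\hD$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Psgd}(\D,T,N,\bw^{(0)})$ \cite{hj}}\label{alg:psgd}
\DontPrintSemicolon
$\beta\leftarrow1/\sqrt{Td}$\;
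\For{$i=1,\ldots,T$}{
Draw the next batch $\hD^{(i)}$ of $N$ independent examples from $\D$\;
$\bu^{(i)}\leftarrow\bw^{(i-1)}-\beta\,\E_{\hD^{(i)}}[g_{\bw^{(i-1)}}]$\;
$\bw^{(i)}\leftarrow\bu^{(i)}/\norm{\bu^{(i)}}$\;
}
\Return $\{\bw^{(1)},\ldots,\bw^{(T)}\}$\;
\end{algorithm}

\subsection{Guarantee For Finite Classes}
We state the theorem first and then the three steps that lead to it.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\D$, $\cC$, and $\epsilon$ satisfy the promise of Problem \ref{prob:main}, and suppose that
\begin{equation}\label{eq:params}
T\ge\frac{4d}{\epsilon^2},\qquad N\ge\frac{20\ln(2T/\delta)}{\epsilon^2},\qquad m\ge\frac{\ln(4|\cC|T/\delta)}{2\epsilon}.
\end{equation}
Then, with probability at least $1-\delta$, the pair returned by Algorithm \ref{alg:ccfc} satisfies
\[
\Pr_\D\{\bx\in h(\bw^{(c)}),\ c(\bx)\ne y\}\le\tfrac52\eta+2\sqrt\epsilon=\tilde O(\sqrt\epsilon).
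\]
In particular, this holds for the values \eqref{eq:original}, with $\tilde O(d/\epsilon^6)$ examples and time $\tilde O(d|\cC|/\epsilon^6)$. The smallest values allowed by \eqref{eq:params} need $\tilde O(d/\epsilon^4)$ examples and time $\tilde O(d|\cC|/\epsilon^4)$.
\end{theorem}

\begin{remark}
The case \eqref{eq:original} is Theorem 3.1 of \cite{hj}. We count time as its proof does, at unit cost per example processed; one unit is $O(d)$ arithmetic operations and one evaluation of a classifier. The statement in \cite{hj} prints the time bound with $O$. Its proof gives $O(|\cC|TN)=\tilde O(d|\cC|/\epsilon^6)$, which is the number of gradients that the algorithm evaluates.
\end{remark}

The next three statements concern one call to \textsc{Psgd}. \textbf{In all three, $\D$ has standard normal $\bx$-marginal and $\bv$ is a unit vector with $\err_\D(\bv)\le\epsilon$.} The first says that the expected gain in correlation is large whenever the error is large.

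\begin{proposition}\label{prop:drift}
If $\eta\le1/5$, then every unit vector $\bw$ with $\ip{\bw}{\bv}\ge-\epsilon$ satisfies
\[
\E_\D[\ip{-g_\bw}{\bv}]\ge5\eta\cdot\err_\D(\bw)-9\eta^2 .
\]
\end{proposition}

The idea is to credit each selected example having $y=1$ with a gain of $5\eta$. Its Perceptron gain $-\ip{\bx}{\bv}$ falls short of this only in a band of width $5\eta$, which is thin, and in $h(\bv)$, where $y=1$ is rare.

The second statement passes from the expected gain to an actual step. The cost of normalizing is also bounded by a batch average, so one Chernoff bound handles the gain and the cost together.

\begin{proposition}\label{prop:step}
Let $\eta$ and $\bw$ be as in Proposition \ref{prop:drift}. Let $\bw'$ be obtained from $\bw$ by one iteration of Algorithm \ref{alg:psgd} with step size $0<\beta\le\epsilon/(2d)$. With probability at least $1-e^{-N\epsilon^2/20}$,
\begin{equation}\label{eq:step}
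\ip{\bw'}{\bv}\ge\ip{\bw}{\bv}+\beta\bigl(5\eta\cdot\err_\D(\bw)-11\eta^2\bigr).
\end{equation}
\end{proposition}

Both propositions are proved in Appendix \ref{app:step}. By \eqref{eq:step}, an iterate with error above $\frac52\eta$ raises the correlation by at least $\beta\epsilon$, and this cannot continue for $T$ steps.

\begin{lemma}\label{lem:good}
If $T\ge4d/\epsilon^2$, $N\ge20\ln(T/\delta)/\epsilon^2$, and $\ip{\bw^{(0)}}{\bv}\ge0$, then with probability at least $1-\delta$ the output of Algorithm \ref{alg:psgd} contains a vector $\bw$ with $\err_\D(\bw)\le\frac52\eta$.
\end{lemma}

This recovers Lemma 3.4 of \cite{hj}, including its constant $5/2$, under weaker hypotheses. The theorem follows because one of $\pm\bw^{(0)}$ has nonnegative correlation with $\bv$, and validation loses at most $2\sqrt\epsilon$. Appendix \ref{app:opt} proves the lemma and the theorem.

\section{Limitations And Future Work}\label{sec:limits}
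We do not improve the order of the error, and the algorithm still needs $\epsilon$ as an input. The square root comes from the width $\gamma$ of the band: the argument bounds the error by about $\gamma+\eta^2/\gamma$, so a better rate would need a further idea. We have also kept to homogeneous selectors and Gaussian marginals. Since Proposition \ref{prop:drift} uses only one-dimensional density and tail bounds, broader families of marginals are a natural next case. The hardness results of \cite{hj} and its list-learning extension are separate from the main theorem and are not revisited here.

\appendix

\section{Analysis Of One Step Of Projected SGD}\label{app:step}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
Put $z=\ip{\bx}{\bv}$, $\chi=y\cdot\ind{\bx\in h(\bw)}$, $\gamma=5\eta\le1$, and $b=\sqrt{2\ln(1/\epsilon)}$. By the definition of $g_\bw$,
\[
\ip{-g_\bw}{\bv}=\gamma\chi+\chi\ip{\bx}{\bw}\ip{\bw}{\bv}-\chi(\gamma+z).
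\]
The first term has expectation $5\eta\cdot\err_\D(\bw)$. The second has expectation at least $-\frac25\epsilon$, because $0\le\E[\chi\ip{\bx}{\bw}]\le\frac25$ by Fact \ref{fact:gauss}. For the third, we have pointwise
\[
\chi(\gamma+z)\le(\gamma+z)\ind{-\gamma\le z<0}+(1+b)\,y\,\ind{z\ge0}+z\,\ind{z>b},
\]
as one checks on each of the four intervals cut out by $-\gamma,0,b$, using $0\le\chi\le y\le1$. Since $z$ is standard normal and $\E[y\ind{z\ge0}]=\err_\D(\bv)\le\epsilon$, Fact \ref{fact:gauss} gives
\[
\E[\chi(\gamma+z)]\le\tfrac25\cdot\tfrac{\gamma^2}{2}+(1+b)\epsilon+\tfrac25\epsilon=(5+\sqrt2)\eta^2+\tfrac75\epsilon .
\]
The total loss is at most $(5+\sqrt2)\eta^2+\frac95\epsilon\le9\eta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $\hD$ be the batch, $\hat g=\E_{\hD}[g_\bw]$, and $\bu=\bw-\beta\hat g$. Since $\hat g\perp\bw$, normalizing moves $\bu$ by
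\[
\norm{\bw'-\bu}=\sqrt{1+\beta^2\norm{\hat g}^2}-1\le\tfrac{\beta^2}{2}\norm{\hat g}^2\le\tfrac{\beta^2}{2}\E_{\hD}\bigl[\norm{\bx}^2\bigr],
\]
where the last step uses convexity and $\norm{g_\bw}\le\norm{\bx}$. Therefore
\[
\ip{\bw'}{\bv}\ge\ip{\bw}{\bv}+\beta\,\E_{\hD}[F],\qquad\text{where }F=\ip{-g_\bw}{\bv}-\tfrac\beta2\norm{\bx}^2 .
\]
Proposition \ref{prop:drift} and $\beta d/2\le\eta^2$ give $\E_\D[F]\ge5\eta\cdot\err_\D(\bw)-10\eta^2$. So \eqref{eq:step} holds unless $\E_{\hD}[F]<\E_\D[F]-\epsilon$.

We bound the probability of this event by Chernoff's method. We have $|F|\le|\ip{\bx}{\bv_{\bw^\perp}}|+\frac\beta2\norm{\bx}^2$, and $\ip{\bx}{\bv_{\bw^\perp}}$ is a centered Gaussian of variance at most $1$. Cauchy--Schwarz, Fact \ref{fact:gauss}, and $(1-2\beta)^d\ge1-2\beta d\ge\frac12$ yield
\[
\bigl(\E[e^{|F|}]\bigr)^2\le2e^2\,(1-2\beta)^{-d/2}\le25 .
\]
For $\lambda\in[0,1]$, the exponential series gives $e^{-\lambda F}\le1-\lambda F+\lambda^2e^{|F|}$, and hence $\E[e^{-\lambda F}]\le e^{-\lambda\E[F]+5\lambda^2}$. By independence and Markov's inequality with $\lambda=\epsilon/10$,
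\[
\Pr\{\E_{\hD}[F]<\E_\D[F]-\epsilon\}\le e^{N(5\lambda^2-\lambda\epsilon)}=e^{-N\epsilon^2/20}.\qedhere
\]
\end{proof}

\section{Optimality Analysis Of The Returned Pair}\label{app:opt}

\begin{proof}[Proof of Lemma \ref{lem:good}]
Every $\bw$ has $\err_\D(\bw)\le1/2$, so we may assume $\eta\le1/5$. The step size $\beta=1/\sqrt{Td}$ satisfies $\beta d\le\epsilon/2$ and $\beta T\ge2/\epsilon$. Let $a_i=\ip{\bw^{(i)}}{\bv}$. Apply Proposition \ref{prop:step} to each iteration, conditionally on the earlier batches. By a union bound, with probability at least $1-\delta$, for all $i=0,\ldots,T-1$,
\[
a_i\ge-\epsilon\quad\Longrightarrow\quad a_{i+1}\ge a_i+\beta\bigl(5\eta\cdot\err_\D(\bw^{(i)})-11\eta^2\bigr).
\]
Work on this event. Since $a_0\ge0$, we get $a_1\ge-11\beta\eta^2\ge-\beta\ge-\epsilon/2$, whatever the error of $\bw^{(0)}$.

Suppose that all of $\bw^{(1)},\ldots,\bw^{(T)}$ have error above $\frac52\eta$. By induction, for $i=1,\ldots,T-1$ we have $a_i\ge-\epsilon$ and $a_{i+1}\ge a_i+\frac32\beta\eta^2\ge a_i+\beta\epsilon$. Hence
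\[
a_T\ge-\epsilon/2+(T-1)\beta\epsilon\ge2-\epsilon>1,
\]
which is impossible for unit vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(c^*,\bv)$ be the promised pair, so that $\err_{\D^{(c^*)}}(\bv)\le\epsilon$. One of $\pm\bw^{(0)}$ has nonnegative inner product with $\bv$. Apply Lemma \ref{lem:good}, with $\delta/2$ in place of $\delta$, to the call on $\D^{(c^*)}$ that starts there. With probability at least $1-\delta/2$, the best of the at most $2|\cC|T$ candidates $(c,\bw)$, with $c\in\cC$ and $\bw\in\cW^{(c)}$, has true error at most $\frac52\eta$.

Condition on the training examples, which fixes the candidates and a best one among them. Consider the event that the validation sample overestimates the error of this best candidate by more than $\sqrt\epsilon$. For each other candidate, consider the event that its error is underestimated by more than $\sqrt\epsilon$. By Fact \ref{fact:hoeffding}, each of these events has probability at most $e^{-2m\epsilon}\le\delta/(4|\cC|T)$. So, with probability at least $1-\delta/2$, none occurs. The returned pair minimizes the empirical error over all candidates, and its true error then exceeds that of the best one by at most $2\sqrt\epsilon$. Adding the two failure probabilities proves the error bound.

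The algorithm draws $TN+m$ examples and takes time $O(|\cC|T(N+m))$. The values \eqref{eq:original} satisfy \eqref{eq:params}. Substituting them, or the smallest values allowed by \eqref{eq:params}, gives the stated sample and time bounds.
\end{proof}

\end{document}
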